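# A short proof of the chaos threshold in a partially driven recurrent neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input signals can suppress chaos in a random recurrent neural network (RNN), but only if they reach enough neurons. Takasu and Aoyagi found that the driven fraction $p$ must exceed a critical value $p_c$, which depends only on the Lyapunov exponent of the undriven network. Their derivation relies on generating functionals, random matrix theory, and an assumed relation between growth rates and spectral radii. We give an elementary proof that needs none of these. Clamping the outputs of two neurons reduces the mean-field limit, including the growth of perturbations, to the ordinary central limit theorem. One concavity estimate then controls strong inputs, and one trigonometric identity gives the critical curve. The proof covers sparse networks and arbitrary input sequences. It also identifies the inputs for which the strong-input formula holds, a question left open in the original work.

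## I. INTRODUCTION

A large random RNN is chaotic when its connections are strong [1], and an input delivered to all of its neurons can suppress this chaos [2–4]. The effect matters in reservoir computing, where the network must respond reproducibly to a signal. It is measured by the maximum conditional Lyapunov exponent (MCLE), the growth rate of an infinitesimal perturbation under a fixed input.

Takasu and Aoyagi [5] considered an input that reaches only a fraction $p$ of the neurons. They calculated the MCLE and found a threshold $p_c$ below which no amplification makes it negative. Their calculation takes three steps as given. Neuronal states are treated as independent of the weights, by appeal to generating functionals. The growth factor of a perturbation is identified with the spectral radius of the Jacobian, which is taken from Ref. [6]. Finally, the variance of the activity is assumed to settle to a constant under strong input.

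Recent cavity and Dyson-equation calculations give the whole Lyapunov spectrum of a random RNN, under stated assumptions [7,8]. Rigorous mean-field limits are known through large deviations and relative entropy [9,10], and through general theories of iterations with a random matrix [11–13]. The finite-time limit needed here is of the kind those general theories treat, and we claim no novelty for it. Their proofs are much longer than this problem requires.

In this work we prove the result of Ref. [5] directly. We use the cavity method [14], together with the observation that a neuron affects the others only through its finitely many past outputs. Once these outputs are prescribed, the rest of the network is exactly independent of that neuron's incoming weights. A union bound over a grid of prescriptions then shows that feedback is negligible. The same decoupling device appears in the absorbing-state argument of Agarwal, Kakade, and Yang for Markov decision processes [15]. Here it removes any need for response functions, eigenvalues, or a comparison of sparse with Gaussian weights.

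## II. NETWORK MODEL

The state $x(t)\in\mathbb R^N$ and an infinitesimal perturbation $\delta(t)$ obey

$$
x(t+1)=J\phi(x(t))+\xi s(t)u,\qquad \delta(t+1)=J\,\mathrm{diag}\big(\phi'(x(t))\big)\,\delta(t). \tag{1}
$$

Here $\phi(x)=\mathrm{erf}(\sqrt\pi x/2)$, the input $s$ is any fixed real sequence, and $\xi\ge0$ is its amplification. Each $J_{ij}$ is drawn from $\mathcal N(0,g^2/N)$ with probability $\alpha\in(0,1]$ and is zero otherwise. The weight $u_i$ is standard Gaussian for $i\le pN$ and zero for $i>pN$. All weights are independent. We put $a=\alpha g^2>0$.

The initial state is deterministic, and the empirical distribution of its entries converges to a probability law. Independent random initial states and inputs are covered by conditioning. We take $\delta(0)$ to be an independent standard Gaussian vector, so that its direction is generic. The MCLE is

$$
\lambda=\limsup_{T\to\infty}\ \lim_{N\to\infty}\frac1T\log\frac{|\delta(T)|}{|\delta(0)|}, \tag{2}
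$$

with the inner limit in probability. This is the order of limits in the calculation of Ref. [5], which evaluates each step at $N=\infty$ and then averages over time. The upper limit accommodates inputs without time averages. For stationary ergodic inputs it is a true limit (Sec. V).

For $X\sim\mathcal N(0,V)$ we need two classical integrals [16],

$$
d(V)=\mathbb E\,\phi'(X)^2=\frac1{\sqrt{1+\pi V}},\qquad q(V)=\mathbb E\,\phi(X)^2=1-\frac4\pi\arctan d(V). \tag{3}
$$

The first follows from $\phi'(x)=e^{-\pi x^2/4}$. For the second, integration by parts gives $q'=\mathbb E[X\phi\phi']/V=d-\pi Vq'/2$. Thus $q'=2d/(2+\pi V)$, which integrates to Eq. (3). In particular, $q$ is increasing and strictly concave, with $q(0)=0$, $q'(0)=1$, and $q(\infty)=1$.

We write $\overline h=\limsup_T T^{-1}\sum_{t=1}^Th(t)$ and set

$$
I(t)=\xi^2s(t-1)^2,\qquad \epsilon(\xi)=\overline{d(I)}.
$$

We call the input *saturating* if $\epsilon(\xi)\to0$ as $\xi\to\infty$. For a stationary ergodic input, $\epsilon(\xi)\to\mathbb P(s(0)=0)$, so Gaussian white noise is saturating.

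**Theorem.**

**(i)** Let $K(1)=\lim_N a|\phi(x(0))|^2/N$, and for $t\ge1$ define

$$
K(t+1)=a\big[p\,q(K(t)+I(t))+(1-p)\,q(K(t))\big], \tag{4}
$$

$$
\rho(t)^2=a\big[p\,d(K(t)+I(t))+(1-p)\,d(K(t))\big]. \tag{5}
$$

Then $|\delta(t+1)|/|\delta(t)|\to\rho(t)$ in probability as $N\to\infty$. The MCLE is $\lambda=\overline{\log\rho}$, and it is nonincreasing in $\xi$.

**(ii)** For $p>0$, the equations

$$
K_\infty=a\big[p+(1-p)q(K_\infty)\big],\qquad \lambda_\infty=\tfrac12\log\big[a(1-p)d(K_\infty)\big] \tag{6}
$$

have a unique solution, with $\lambda_\infty=-\infty$ at $p=1$. Every input satisfies $\lambda\ge\lambda_\infty$. For saturating inputs, $\lambda\to\lambda_\infty$ as $\xi\to\infty$. If $p<1$, this convergence holds for no other inputs.

**(iii)** For $a>1$, there is a $p_c\in(0,1)$ such that $\lambda_\infty$ has the sign of $p_c-p$. It is given by

$$
\frac{p_c}{1-p_c}=\frac2\pi(\tan\theta-\theta),\qquad a=\frac{\sec\theta+\tan\theta}{1-p_c},\qquad 0<\theta<\frac\pi2. \tag{7}
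$$

Thus no input suppresses chaos when $p<p_c$. When $p>p_c$, every saturating input does so once it is sufficiently amplified.

**(iv)** Let $\lambda_0$ be the exponent of the undriven network started with $K(1)>0$. Then $\lambda_0>0$ exactly when $a>1$. In that range, $p_c$ is a strictly increasing function of $\lambda_0$ alone.

Equations (4)–(6) are the formulas of Ref. [5], written in terms of $q$ and $d$.

## III. DERIVATION OF THE CONDITIONAL LYAPUNOV EXPONENT

### A. Decoupling two neurons

We treat the state and the perturbation together. Define the *output* of neuron $k$ as the row vector

$$
v_k(t)=f(x_k(t),\delta_k(t)),\qquad f(x,\delta)=\big(\phi(x),\ \phi'(x)\delta\big).
$$

Let $v(t)$ be the $N\times2$ matrix of outputs, and let $J_k$ be row $k$ of $J$. Equation (1) becomes

$$
\big(x_k(t+1),\delta_k(t+1)\big)=J_kv(t)+\big(\xi s(t)u_k,\,0\big). \tag{8}
$$

We use $|\cdot|$ for the Euclidean norm of any array and $\|J\|$ for the operator norm. Since $|\phi'|,|\phi''|\le1$,

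$$
|f(\tilde x,\tilde\delta)-f(x,\delta)|\le(1+|\delta|)\,\big|(\tilde x,\tilde\delta)-(x,\delta)\big|. \tag{9}
$$

We first record some rough bounds. A ball or sphere of radius $R$ in $\mathbb R^n$ has an $r$-net of at most $(1+2R/r)^n$ points. Also, $\|J\|\le2\max w^\top Jw'$, where $w,w'$ range over a $1/4$-net of the unit sphere [17, Secs. 4.2 and 4.4]. Since $\mathbb Ee^{yJ_{ij}}\le e^{y^2g^2/2N}$, the Chernoff and union bounds give

$$
\mathbb P(\|J\|>y)\le\big(81\,e^{-y^2/8g^2}\big)^N.
$$

Hence $\|J\|\le6g$ with probability tending to one, and each moment of $\|J\|$ is bounded in $N$.

Fix $t$. Given $J$ and $u$, the variable $\delta_k(\tau)$ is centered Gaussian with standard deviation at most $\|J\|^\tau$. Each of its moments is therefore bounded uniformly in $k$ and $N$. With $\ell=\log N$, the Gaussian tail bound also shows that the event

$$
\mathcal E=\big\{\|J\|\le\ell,\ \text{ and }\ 1+|\delta_k(\tau)|\le\ell\ \text{ for all }k\le N,\ \tau\le t\big\}
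$$

has probability tending to one.

Now choose two neurons $i\ne j$. For $c\in\mathbb R^{4(t+1)}$, clamp their outputs at times $0,\dots,t$ to the values listed in $c$. Let the other neurons follow Eq. (8) from their original initial data, and call the resulting outputs $v^c$. This construction has two properties.

- For deterministic $c$, the array $v^c$ does not involve $J_i,J_j,u_i,u_j$.
- If $c^*$ lists the true outputs of the two neurons, then $v^{c^*}=v$.

On $\mathcal E$, Eqs. (8) and (9) give

$$
|v^c(\tau+1)-v(\tau+1)|\le\ell^2\,|v^c(\tau)-v(\tau)|+|c-c^*|,
$$

and the difference at time zero is at most $|c-c^*|$. For large $N$ we therefore have, on $\mathcal E$ and for every $c$,

$$
|v^c(t)-v(t)|\le\ell^{3t}|c-c^*|,\qquad |c^*|\le\ell^2. \tag{10}
$$

In particular, silencing the two neurons ($c=0$) changes $v(t)$ by at most $\ell^{3t+2}$.

Let $\Gamma$ be a deterministic $\ell^{-3t-2}$-net of the ball $|c|\le\ell^2$. It can be chosen with cardinality at most a fixed power of $\log N$. For $c\in\Gamma$ and $k\in\{i,j\}$, the difference $w^c=v^c(t)-v^0(t)$ is independent of $J_k$. Thus $\mathbb E\big[|J_kw^c|^2\mid w^c\big]=a|w^c|^2/N$, and Chebyshev's inequality gives

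$$
\mathbb P\Big(|J_kw^c|>N^{-1/4}|w^c|\ \text{ for some }c\in\Gamma\Big)\le\frac{a\,\#\Gamma}{\sqrt N}\to0.
$$

This bound is simultaneous over $\Gamma$, so we may use the point $c$ nearest to $c^*$. By Eq. (10), it satisfies $|v(t)-v^c(t)|\le\ell^{-2}$ and $|w^c|\le2\ell^{3t+2}$ on $\mathcal E$. Hence, with probability tending to one,

$$
|J_kv(t)-J_kv^0(t)|\le\ell^{-1}+2\ell^{3t+2}N^{-1/4}\to0,\qquad k\in\{i,j\}. \tag{11}
$$

The two neurons thus receive asymptotically the same signal as they would from a network independent of their incoming weights.

### B. Mean-field equations and the MCLE

We show by induction on $t$ that, in probability,

$$
\frac aN\,v(t)^\top v(t)\to\Sigma(t)=\begin{pmatrix}K(t+1)&0\\0&L(t+1)\end{pmatrix}, \tag{12}
$$

where $L(1)=\lim_N a|\phi'(x(0))|^2/N>0$ and $L(t+1)=\rho(t)^2L(t)$. At $t=0$, the entries have the required limiting means and have variance $O(1/N)$.

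Assume Eq. (12) at time $t$. Choose $i\ne j$, possibly depending on $N$, with each staying in one of the two groups, driven or undriven. By Eq. (10), Eq. (12) also holds for $v^0(t)$. Moreover, on $\mathcal E$ the entries of $v^0(t)$ are bounded by a fixed power of $\ell$.

Given $v^0(t)$, the quantities $J_iv^0(t)$, $J_jv^0(t)$, $u_i$, and $u_j$ are independent. Each of the first two is a sum of independent centered vectors, with total covariance tending to $\Sigma(t)$. The third absolute moments of the summands add up to $O\big(N^{-1/2}\max_k|v_k^0(t)|^3\big)$, which tends to zero in probability. Lyapunov's central limit theorem therefore applies conditionally, and bounded convergence of characteristic functions removes the conditioning.

By Eqs. (8) and (11), the variables

$$
x_i(t+1),\quad \delta_i(t+1),\quad x_j(t+1),\quad \delta_j(t+1)
$$

converge jointly to four *independent* centered Gaussians. Each $\delta$ has limiting variance $L(t+1)$. Each $x$ has limiting variance $V=K(t+1)+I(t+1)$ if the neuron is driven, and $V=K(t+1)$ otherwise.

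The moment bounds of Sec. III A allow us to pass to expectations. At time $t+1$,

$$
\mathbb E\,v_i^\top v_i\to\mathrm{diag}\big(q(V),\ d(V)L(t+1)\big),
$$

and the covariances between entries of $v_i^\top v_i$ and $v_j^\top v_j$ tend to zero. These limits are uniform over pairs, because the sequence of pairs was arbitrary. Averaging over neurons and applying Chebyshev's inequality proves Eq. (12) at time $t+1$.

The same mean and covariance argument, applied to $\delta_k(t+1)^2$, gives $|\delta(t+1)|^2/N\to L(t+1)$. Hence $|\delta(t+1)|/|\delta(t)|\to\rho(t)$ for $t\ge1$, and $\lambda=\overline{\log\rho}$.

Since $q$ increases, induction in Eq. (4) shows that each $K(t)$ is nondecreasing in $\xi$. Since $d$ decreases, each $\rho(t)$ is nonincreasing in $\xi$. This proves (i).

## IV. THE LYAPUNOV EXPONENT UNDER STRONG INPUTS

Let $p>0$. With the driven neurons saturated, Eq. (4) becomes the map

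$$
F(K)=a\big[p+(1-p)q(K)\big].
$$

This map is nondecreasing and concave, with $F(0)=ap$ and $F\le a$, so it has a fixed point $K_\infty\in(0,a]$. By concavity, the steepest chord ending at $K_\infty$ is the one starting at zero:

$$
0\le\frac{F(K)-K_\infty}{K-K_\infty}\le1-\frac{ap}{K_\infty}\le1-p\qquad(K\ge0,\ K\neq K_\infty). \tag{13}
$$

In particular, the fixed point is unique. By Eq. (3), the true recursion differs from $F$ by

$$
0\le F(K(t))-K(t+1)=\frac{4ap}\pi\arctan d(K(t)+I(t))\le\frac{4ap}\pi\,d(I(t)). \tag{14}
$$

Equations (13) and (14) show that the positive part of $K(t)-K_\infty$ decays geometrically. They also give $|K(t+1)-K_\infty|\le(1-p)|K(t)-K_\infty|+\frac{4ap}{\pi}d(I(t))$, which we average over time. Thus

$$
\limsup_{t\to\infty}K(t)\le K_\infty,\qquad \overline{|K-K_\infty|}\le\frac{4a}\pi\,\epsilon(\xi). \tag{15}
$$

For an upper bound on $\lambda$, Eq. (5) and $|d'|\le\pi/2$ give

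$$
\rho^2\le e^{2\lambda_\infty}+\frac{\pi a}2|K-K_\infty|+a\,d(I).
$$

For a lower bound, use $d(K+I)\ge d(K)d(I)$ and the concavity of the logarithm. When $p<1$,

$$
\log\frac{\rho^2}{a(1-p)d(K)}\ge\log\Big(1+\frac{p\,d(I)}{1-p}\Big)\ge d(I)\log\frac1{1-p}\ge p\,d(I).
$$

We average both bounds, using Eq. (15) and Jensen's inequality $e^{2\lambda}\le\overline{\rho^2}$, and obtain

$$
\lambda_\infty+\frac p2\,\epsilon(\xi)\ \le\ \lambda\ \le\ \frac12\log\Big[e^{2\lambda_\infty}+a(1+2a)\,\epsilon(\xi)\Big]. \tag{16}
$$

The lower bound is trivial at $p=1$. This proves (ii). The argument also gives $\lambda\ge\lambda_\infty$ if Eq. (2) is read with a lower limit.

We next locate the threshold. The map $F$ increases with $p$, and $F(K)>K$ exactly when $K<K_\infty$. Hence $K_\infty$ increases with $p$, and $\lambda_\infty$ strictly decreases. It is enough to exhibit one zero.

For $K>0$, put $\theta=\frac\pi2q(K)\in(0,\frac\pi2)$. Equation (3) gives $d(K)=\tan(\frac\pi4-\frac\theta2)$, so that

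$$
\frac1{d(K)}=\sec\theta+\tan\theta,\qquad \pi K\,d(K)=\frac1{d(K)}-d(K)=2\tan\theta.
$$

Multiplying $K=F(K)$ by $\frac\pi2d(K)$ shows that, for $0\le p<1$, it is equivalent to

$$
a(1-p)\,d(K)=\frac{\tan\theta}{\theta+\dfrac\pi2\dfrac p{1-p}}. \tag{17}
$$

Thus $\lambda_\infty=0$ exactly when both sides equal one for some $\theta$, which is Eq. (7). As $\theta$ runs from $0$ to $\pi/2$ in Eq. (7), $p_c$ increases strictly from $0$ to $1$, and $a$ increases strictly from $1$ to $\infty$. This proves (iii) and shows that $p_c$ increases strictly with $a$.

Substituting $\sqrt{1+\pi K_\infty}=a(1-p_c)$ into Eq. (6) recovers the implicit equation of Ref. [5],

$$
a^2(1-p_c)^2=1-\pi a+4a\Big[\frac\pi2p_c+(1-p_c)\arctan\big(a(1-p_c)\big)\Big].
$$

For $g=1.5$ and $\alpha=1$, Eq. (7) gives $\theta\approx0.676$ and $p_c\approx0.074$, the value reported there.

Finally, without input we have $K(t+1)=aq(K(t))$. If $a\le1$, strict concavity gives $K(t)\to0$, so $\lambda_0=\frac12\log a\le0$. If $a>1$, every positive orbit converges monotonically to the unique positive fixed point $K_0$, and $e^{2\lambda_0}=a\,d(K_0)$. Equation (17) at $p=0$, with $\theta_0=\frac\pi2q(K_0)$, then reads

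$$
e^{2\lambda_0}=\frac{\tan\theta_0}{\theta_0},\qquad a=(\sec\theta_0+\tan\theta_0)\,\frac{\tan\theta_0}{\theta_0}. \tag{18}
$$

Both expressions increase strictly from $1$ to $\infty$. Hence $\lambda_0$ determines $a$, and $a$ determines $p_c$, each by a strictly increasing function. This proves (iv) and completes the proof of the theorem. ∎

## V. TUNING A PARTIALLY DRIVEN RESERVOIR

Takasu and Aoyagi proposed that a reservoir with $p>p_c$ can be placed at the edge of chaos, $\lambda=0$, by adjusting $\xi$. We verify this for $a>1$ and any saturating input of finite power $P=\overline{s^2}$.

Since $q$ is concave and $\log d$ is convex, Jensen's inequality in Eqs. (4) and (5) gives

$$
\overline K\le a\,q(\overline K+\xi^2P),\qquad \lambda\ge\tfrac12\log\big[a\,d(\overline K+\xi^2P)\big].
$$

As $\xi\to0$, every limit point of $\overline K$ satisfies $K\le aq(K)$ and is therefore at most $K_0$. Thus $\liminf_{\xi\to0}\lambda\ge\lambda_0>0$, whereas $\lambda<0$ for large $\xi$.

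For $b>1$ we have $q(bV)\le bq(V)$ and $d(bV)\ge b^{-1/2}d(V)$. By induction, multiplying $\xi^2$ by $b$ multiplies each $K(t)$ by at most $b$. It therefore lowers $\lambda$ by at most $\frac14\log b$. So $\lambda$ is continuous in $\xi>0$ and has a zero.

For these inputs, $\lambda$ is strictly decreasing whenever $p>0$, so the zero is unique. Indeed, the times with $|s|\notin[\eta,1/\eta]$ have upper density at most $\epsilon(1/\eta)/d(1)+\eta^2P$, which is below one for small $\eta$. At the remaining times, a given increase of $\xi$ lowers $\log\rho$ by at least a fixed positive amount, because $K\in[0,a]$.

For a stationary ergodic input such as white noise, the time average defining $\lambda$ converges almost surely. We may assume that $p,\xi>0$ and that the input is not identically zero, since otherwise $K(t)$ converges. Extend the input to negative times and start Eq. (4) from $K=a$ at time $-n$. As $n\to\infty$, these solutions decrease to a stationary solution $K^*(t)$, which is a function of the past input.

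The one-step map $G_t$ in Eq. (4) is increasing and concave, so

$$
0\le\frac{KG_t'(K)}{G_t(K)}\le1-\frac{G_t(0)}a=1-p\,q(I(t)).
$$

After the first nonzero input, $|\log K-\log K^*|$ contracts by this factor at each step. Since $\sum_tq(I(t))=\infty$ almost surely, $K-K^*\to0$. The function $\log\rho$ is bounded above and uniformly Lipschitz in $K$, so Birkhoff's ergodic theorem gives the limit.

## VI. DISCUSSION

We have derived the critical input fraction from the network equations by elementary means. Equation (11) supplies the independence on which the mean-field theory rests. Because it applies to the perturbation as well as the state, the Lyapunov exponent comes from the same central limit theorem as the variance. Sparse weights need no separate argument, since the limit sees only their variance $a/N$.

Reference [5] asked which inputs justify replacing $K(t)$ by $K_\infty$. In the time-averaged sense relevant to $\lambda$, they are exactly the saturating inputs. Equation (15) gives one direction. For the other, Eqs. (13) and (14) and $\frac4\pi\arctan d\ge d$ give $ap\,d(a)\,\epsilon(\xi)\le2\,\overline{|K-K_\infty|}$. It is not enough for the input to have no zeros: $s(t)=1/(t+1)$ has $\epsilon(\xi)=1$ for every $\xi$.

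Like the calculation in Ref. [5], our result concerns the large-network exponent for inputs chosen independently of the weights. We make no claim about taking $T\to\infty$ before $N\to\infty$, or about the global echo state property of a finite network.
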